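# A FRANK–WOLFE THEOREM WITH ERROR BOUNDS FOR MONOTONE EQUILIBRIUM PROBLEMS WITH NONCONVEX CUBIC COSTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study equilibrium problems with bifunction $\varphi(y)-\varphi(x)+\langle F(x),y-x\rangle$ on a finite union of polyhedra, where $\varphi$ is piecewise cubic and $F$ is a polynomial map that is monotone on $\mathbb R^n$. Neither convexity nor coerciveness is assumed. We prove that the problem is solvable whenever it has arbitrarily accurate approximate solutions. Moreover, every sufficiently accurate approximate solution lies near an exact one, with a Hölder estimate that is uniform on the whole feasible set. For affine $F$ and $n\ge2$, monotonicity is necessary for the existence statement to hold for all cubics and polyhedra. As an application, a zero-sum game $p(x)+\langle y,Ax\rangle-q(y)$ with piecewise cubic $p,q$ on such sets has a saddle point whenever it has a finite value in pure strategies. In that case, if $A$ has rank $r\ge1$ and $\delta$ is small, then $\delta$-optimal strategies lie within $O(\delta^{1/(3\cdot2^{r-1})})$ of optimal ones. This exponent is sharp.

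**Keywords:** Equilibrium Problems, Frank–Wolfe theorem, saddle points, error bounds, recession techniques.

## 1 INTRODUCTION

Two problems are treated in this paper. Given $K\subset\mathbb R^n$, $\varphi:K\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^n$, put
$$f(x,y)=\varphi(y)-\varphi(x)+\langle F(x),y-x\rangle. \tag{1}$$
The Equilibrium Problem (EP) for $f$, in the terminology of Blum and Oettli [6], is to
$$\text{find }\bar x\in K\text{ with }f(\bar x,y)\ge0\text{ for every }y\in K. \tag{2}$$
Given sets $U,V$ and a Lagrangian
$$L(x,y)=p(x)+\langle y,Ax\rangle-q(y), \tag{3}$$
the Saddle Point Problem (SPP) asks for $(\bar x,\bar y)\in U\times V$ with $L(\bar x,y)\le L(\bar x,\bar y)\le L(x,\bar y)$ on $U\times V$.

With $F$ monotone, problem (2) covers:

a) minimization, where $F=0$;

b) monotone variational inequalities and complementarity problems, where $\varphi=0$;

c) SPP;

d) pure Nash equilibria of network games with costs $\varphi_i(x_i)+\sum_{j\ne i}\langle x_i,A_{ij}x_j\rangle$, where $A_{ji}=-A_{ij}^T$;

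e) equilibria of price-taking producers with cost $\varphi$ and inverse demand $-F$.

On compact sets, the basic existence results are the theorems of Weierstrass and Ky Fan [10]. For minimization, algebraic structure can replace compactness. Frank and Wolfe [11] proved that a quadratic bounded below on a polyhedron attains its infimum, and Andronov, Belousov and Shironin [2] proved the same for cubics; see Klatte [15] for a detailed proof. The statement is false in degree four. Other extensions allow nonlinear constraints [4, 16, 19, 21] or integer variables [8]. All of these concern minimization.

Much less is known for equilibria. Convex-concave quadratic Lagrangians on polyhedra are classical [24, Chapter 11]. The existence theorems of [12, 13] for polynomial variational inequalities impose conditions at infinity. Sosa [25] sought existence results beyond the usual coerciveness and monotonicity assumptions. He concluded with the statement that a quadratic Lagrangian on polyhedra, *possibly indefinite in both variables*, has a saddle point whenever its upper and lower values are equal and finite [25, Theorem 4.15 and Corollary 4.16].

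That statement is our starting point. Its proof in [25] selects an almost best reply inside the effective domain of the gap function, which is not always possible. For $L=-xy$ on $[-1,\infty)\times[0,1]$, the gap is finite only when $y=0$, while almost best replies to $x=-1$ are close to $1$. Our argument is independent of that proof and confirms the statement.

Our aim is to determine how far the Frank–Wolfe theorem extends to nonconvex equilibria. We also ask whether *each* accurate approximate equilibrium is close to an exact one. For piecewise cubic costs on finite unions of polyhedra (Definition 2.1), we prove the following.

1. If $F$ is a polynomial map of any degree, monotone on $\mathbb R^n$, then EP is solvable if and only if $\sup_x\inf_yf(x,y)=0$. A Hölder error bound holds at all points with small residual, however large their norm (Theorem 4.2).
2. If $F$ is affine and $n\ge2$, this existence criterion holds for all cubics and polyhedra if and only if $F$ is monotone (Theorem 4.4).
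3. SPP is solvable if and only if the game has a finite value. We determine the best exponent in its error bound in terms of the rank of $A$ (Theorem 4.5).

Quartic costs or a cubic coupling term destroy existence (Remark 4.6).

The closest error bounds we know are those for linear systems [14], polyhedral multifunctions [23], monotone linear complementarity problems [20], convex quadratic systems [27], and one quadratic equation on a polyhedron [18]. The bounds of [17] for infinite polynomial systems hold on compact sets. Our main tool, Theorem 3.7, is an error bound for the infinite linear system saying that an affine function lies below a piecewise cubic. In it, both the index set and the solution set may be unbounded.

Section 2 fixes notation and describes unbounded sequences by several recession directions. Section 3 treats cubic minimization and applies the results to affine minorants. Section 4 proves the theorems on EP and closes with SPP.

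## 2 PRELIMINARIES

### 2.1 Notation and polyhedral facts

Polyhedra are closed and convex. We write $P^\infty$ for the recession cone of $P$, and $\operatorname{ri}$ and $\operatorname{aff}$ for the relative interior and the affine hull. A *cubic* is a real polynomial of degree at most three. The letter $C$ denotes positive constants, which may change from line to line but do not depend on the running point or index. We set $\operatorname{dist}(x,\emptyset)=+\infty$.

The space of affine functions on $\mathbb R^n$ is denoted by $\mathcal A$. We give $\beta\in\mathcal A$ the Euclidean norm of $(\beta(0),\nabla\beta)$, so that $|\beta(y)|\le\|\beta\|(1+\|y\|)$.

**Definition 2.1.** *A function $\varphi:K\to\mathbb R$ is piecewise cubic if there are finitely many nonempty polyhedra $K_j$ and cubics $\varphi_j$ such that*
$$K=\bigcup_jK_j,\qquad \varphi(x)=\min\{\varphi_j(x):x\in K_j\}.$$

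Such a function may be discontinuous, so fixed costs are allowed.

**Lemma 2.2** (Hoffman [14]). *For every matrix $M$ there is $C$ such that*
$$\operatorname{dist}(x,\{z:Mz\le b\})\le C\|(Mx-b)_+\|$$
*for all $x$ and all $b$ for which the system is consistent.*

A linear system with arbitrarily small residuals is consistent, because the consistent right-hand sides form a closed cone. We include this fact when citing Lemma 2.2.

The lemma also gives a *lifting property*. If $\Lambda$ is an affine map, $P$ is a polyhedron, $x\in P$ and $u\in\Lambda(P)$, then some $x'\in P$ satisfies $\Lambda x'=u$ and $\|x'-x\|\le C\|u-\Lambda x\|$.

**Lemma 2.3.** *Let a polynomial $\psi$ be nonnegative on a polyhedron $P$ and vanish at $z\in P$. Put $\lambda(x)=\langle\nabla\psi(z),x-z\rangle$, which is nonnegative on $P$. Let $x'$ be the projection of $x$ onto $P\cap\{\lambda=0\}$. For $x\in P$ near $z$,*
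$$\|x-x'\|\le C\lambda(x),\qquad\psi(x)\ge\psi(x')+\tfrac12\lambda(x).$$

**Proof.** The first inequality is Lemma 2.2. The second follows from it, since $\psi(x)-\psi(x')=\lambda(x)+o(1)\|x-x'\|$ as $x\to z$. □

### 2.2 Recession directions of a sequence

A sequence $\{x^k\}$ in a Euclidean space has an *expansion* if
$$x^k=\bar x+h^k+o(1),\qquad h^k=\sum_{i=1}^It_i^kd_i, \tag{4}$$
where the $d_i$ are linearly independent, $t_i^k\to+\infty$, and $t_{i+1}^k=o(t_i^k)$. The case $I=0$ is allowed. We put $H=\operatorname{span}\{d_1,\dots,d_I\}$. Such expansions are well known; see [9] for a systematic treatment.

**Lemma 2.4.** *Every sequence has a subsequence with an expansion. If (4) holds, then:*

(a) *An affine function $\ell$ is either invariant under translations by $H$, in which case $\ell(x^k)\to\ell(\bar x)$, or satisfies $\ell(x^k)\to\pm\infty$. The sign is that of the first nonzero number $\langle\nabla\ell,d_i\rangle$.*

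(b) *A polyhedron containing all $x^k$ contains $\bar x+h^k$ for large $k$.*

**Proof.** For a bounded sequence, take a convergent subsequence. Otherwise arrange that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d_1$. Put $t_1^k=\langle x^k,d_1\rangle$ and repeat the construction with $x^k-t_1^kd_1$, which lies in $d_1^\perp$ and is $o(t_1^k)$. Part (a) is immediate from (4). Part (b) follows by applying (a) to the defining inequalities. □

## 3 ERROR BOUNDS FOR MINIMIZATION PROBLEMS

We first study one cubic on one polyhedron. The argument of the next lemma is the one behind the convexity of the set of local minimizers of an unconstrained cubic; compare [1].

**Lemma 3.1.** *If a cubic $\psi$ is nonnegative on a polyhedron $P$, then its zero set $Z$ in $P$ is a finite union of polyhedra. These can be taken to be cones if $P$ is a cone and $\psi$ is homogeneous.*

**Proof.** Let $G$ be a face of $P$. On the line through two points of $Z\cap\operatorname{ri}G$, the cubic has two double roots, so it vanishes identically. Hence $Z\cap\operatorname{ri}G$ is convex, and $\psi$ vanishes on its affine hull. Thus $Z$ is the union of the sets $G\cap\operatorname{aff}(Z\cap\operatorname{ri}G)$. In the homogeneous case, the nonempty affine hulls are linear subspaces. □

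The quadratic case of the following theorem goes back to Luo and Sturm [18].

**Theorem 3.2.** *Let $e\in\{2,3\}$. Let $\psi$ be a polynomial of degree at most $e$, nonnegative on a nonempty polyhedron $P$, with zero set $Z\subset P$. There are $\varepsilon,C>0$ such that*
$$x\in P,\ \psi(x)\le\varepsilon\quad\Longrightarrow\quad Z\ne\emptyset\ \text{ and }\ \operatorname{dist}(x,Z)\le C\psi(x)^{1/e}.$$

**Proof.** We first show that a form $T$ of degree $e$, nonnegative on a polyhedral cone $\Gamma$ and with zero set $Z_T\subset\Gamma$, satisfies
$$\operatorname{dist}(x,Z_T)^e\le C\,T(x)\qquad(x\in\Gamma). \tag{5}$$
After intersecting with orthants, we may assume that some linear $\ell$ satisfies $\ell(x)\ge\|x\|$ on $\Gamma$. We use induction on $\dim\Gamma$, dimension zero being trivial. By homogeneity and compactness, it suffices to prove (5) near each unit vector $d\in Z_T$.

Write
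$$T(w+td)=T(w)+t\,b(w)+t^{e-1}a(w),\qquad a(w)=\langle\nabla T(d),w\rangle,$$
where $b$ is a quadratic form if $e=3$, and $b=0$ if $e=2$. Note that $a(d)=eT(d)=0$. By Lemma 2.3, projection onto $\Gamma_0=\Gamma\cap\{a=0\}$ moves a point $x$ near $d$ by at most $CT(x)$ and does not increase $T$. We may therefore assume $x\in\Gamma_0$. Letting $t\to\infty$ in the formula shows that $b\ge0$ on $\Gamma_0$.

Write $x=w+td$ with $w\in\Gamma_0$ and $t$ maximal. Then $w$ lies in a proper face $G$ of $\Gamma_0$, and $\ell(w)\le\ell(x)\le C$. Also $t\ge1/2$, because $x-d/2$ satisfies all inequalities defining $\Gamma_0$ when $x$ is near $d$. Consequently
$$T(w)+\ell(w)b(w)\le C\,T(x).$$
The induction hypothesis for $T+\ell b$ on $G$ gives $w'\in G$ with $T(w')=b(w')=0$ and $\|w-w'\|^e\le CT(x)$. Since $w'+td\in Z_T$, (5) follows.

Now apply (5) to $T(x,\lambda)=\lambda^e\psi(x/\lambda)$ on the closed cone generated by $P\times\{1\}$. The point $(x,1)$ lies within $C\psi(x)^{1/e}$ of one of the finitely many polyhedra forming $Z_T$. Lemma 2.2, applied to the intersections of these polyhedra with $\{\lambda=1\}$, finishes the proof. □

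Applied to $\psi-\inf_P\psi$, this recovers the attainment theorem of [2].

Next we study the behavior of a cubic at infinity. In Lemmas 3.3 and 3.4, $\psi$ is a cubic and $P$ is a nonempty polyhedron such that
$$\psi(x)\ge-C(1+\|x\|)\qquad(x\in P). \tag{6}$$
For $d\in P^\infty$, put
$$\sigma(d)=\inf_{x\in P}\ \lim_{t\to+\infty}\frac{\psi(x+td)}t\in(-\infty,+\infty].$$
The two lemmas give a quantitative form of the retraction conditions in [3, 5] and of condition H1 in [25]. For cubics, compare also [2, 15].

**Lemma 3.3.** *Let $0\ne d\in P^\infty$, and let $\sigma\le\sigma(d)$ be real. There is $M$ such that, whenever the line $w+\mathbb Rd$ meets $P$ and $t\ge M(1+\|w\|)$,*
$$w+td\in P\quad\text{and}\quad\langle\nabla\psi(w+td),d\rangle\ge\sigma.$$

**Proof.** Each constraint of $P$ either is constant along the line or holds for $t\ge M_0(1+\|w\|)$, with $M_0$ fixed. This proves the first assertion. It also lets us assume $w\in P$, after replacing $w$ by $w+M_0(1+\|w\|)d$. Subtracting a linear function from $\psi$, we assume $\sigma=0$. Write
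$$\psi(w+td)=\psi(w)+t\,b(w)+t^2a(w)+t^3c, \tag{7}$$
with $b$ quadratic, $a$ affine and $c$ constant. By (6), $c\ge0$. If $c>0$, the term $3ct^2$ dominates the derivative for $t\ge M(1+\|w\|)$ with $M$ large.

Let $c=0$. Then $a\ge0$ on $P$ by (6). Let $P_0$ be the face on which $a$ takes its minimum $a_0$. We claim that
$$b(w)\ge-Ca_0(1+\|w\|)\qquad(w\in P_0). \tag{8}$$
If $a_0=0$, this follows from $\sigma(d)\ge0$. If $a_0>0$, take $t=(1+\|w\|)^{3/2}$ in (7) and use (6). This gives $b(w)\ge-C(1+\|w\|)^{3/2}$ on $P_0$, so the quadratic part of $b$ is nonnegative on $P_0^\infty$. Since $P_0$ is the sum of a polytope and $P_0^\infty$, (8) follows.

For $w\in P$, its projection $w'$ onto $P_0$ satisfies $\|w-w'\|\le Ca(w)$ and $\|w'\|\le C(1+\|w\|)$. Thus (8) yields $b(w)\ge-Ca(w)(1+\|w\|)$. Hence $b(w)+2ta(w)\ge0$ for $t\ge C(1+\|w\|)$. □

**Lemma 3.4.** (a) *Let $x^k\in P$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$. Let $\sigma\le\sigma(d)$ be real. For large $k$,*
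$$x^k-d\in P,\qquad\|x^k-d\|<\|x^k\|,\qquad\psi(x^k-d)\le\psi(x^k)-\sigma.$$

(b) *The function $\psi-\langle s,\cdot\rangle$ is bounded below on $P$ if and only if $\langle s,d\rangle\le\sigma(d)$ for all $d\in P^\infty$. Finitely many of these inequalities imply the others.*

**Proof.** (a) Apply Lemma 3.3 with $w=x^k-\|x^k\|d=o(\|x^k\|)$ and $\|x^k\|-1\le t\le\|x^k\|$.

(b) The inequalities are clearly necessary. Suppose that they hold and that the function is unbounded below. Let $x^k$ be a point of least norm in $P$ where its value is at most $-k$. Part (a), applied to a subsequence with $\sigma=\langle s,d\rangle$, contradicts this choice.

For each face $G$ of $P$, fix $x_G\in\operatorname{ri}G$. Let $Z_G$ be the set of $d\in P^\infty$ for which $\psi(x_G+td)$ is affine in $t$. As a function of $d$, the coefficient $c$ in (7) is a nonnegative cubic form on $P^\infty$. On its zero set, $a(x_G)$ is a nonnegative quadratic form in $d$. Two applications of Lemma 3.1 show that $Z_G$ is a finite union of polyhedral cones.

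When $c=0$, the affine function $a$ is nonnegative on $P$, so it vanishes at a point of $\operatorname{ri}G$ only if it vanishes on $G$. Hence $Z_G$ does not depend on $x_G$. The inequalities in (b) therefore say exactly that
$$\langle s,d\rangle\le\langle\nabla\psi(x),d\rangle\quad\text{for all faces }G,\ x\in\operatorname{ri}G,\ d\in Z_G.$$
These conditions are linear in $d$. It is thus enough to impose $\langle s,d\rangle\le\sigma(d)$ on the generators of the cones forming the sets $Z_G$. □

**Lemma 3.5.** *Let a cubic $\psi$ be nonnegative on a polyhedron $P$. Let $x^k\in P$ have the expansion (4), and suppose that $\limsup\psi(x^k)\le c<\infty$. Then $\psi$ is constant on $\bar x+H$, with value at most $c$.*

**Proof.** We use induction on $I$. The case $I=0$ follows from continuity.

For $I\ge1$, put $w^k=x^k-t_1^kd_1$. Let $\tau_k=t_2^k$ if $I\ge2$, and $\tau_k=1$ if $I=1$. Then $1+\|w^k\|=O(\tau_k)$, $d_1\in P^\infty$ and $\sigma(d_1)\ge0$. Fix any sufficiently large $\mu$. By Lemma 3.3, the points $y^k=w^k+\mu\tau_kd_1$ satisfy $y^k\in P$ and $\psi(y^k)\le\psi(x^k)$ for large $k$.

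If $I=1$, we obtain $0\le\psi(\bar x+\mu d_1)\le c$ for all large $\mu$, so this polynomial in $\mu$ is constant.

If $I\ge2$, then $\{y^k\}$ has an expansion with base point $\bar x$ and directions $d_2+\mu d_1,d_3,\dots,d_I$. By induction, $\psi=\psi(\bar x)\le c$ on the corresponding affine subspace. As $\mu$ varies, these subspaces cover a nonempty open subset of $\bar x+H$. □

### 3.1 The application to affine minorants

Let $\varphi$ be piecewise cubic on $K$, and put
$$E=\{\beta\in\mathcal A:\beta\le\varphi\text{ on }K\}.$$
This closed convex set is in general not a polyhedron. We estimate the distance to its intersection with a polyhedron, beginning with the compact case. The induction loses one square root at each reduction of dimension, as in [26, 27].

**Lemma 3.6.** *Let $K$ be bounded, and let $Q\subset\mathcal A$ be a polyhedron of dimension at most $m$. Suppose that $\beta_k\in Q$, $\beta_k\to\bar\beta$, $0<\delta_k\to0$, and $\beta_k\le\varphi+\delta_k$ on $K$. Then, along a subsequence,*
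$$\operatorname{dist}(\beta_k,Q\cap E)=O(\delta_k^{2^{-m}}).$$

**Proof.** Clearly $\bar\beta\in Q\cap E$. We use induction on $m$, the case $m=0$ being trivial.

Suppose that some affine function $\ell:\mathcal A\to\mathbb R$, nonconstant on $Q$, satisfies $|\ell(\beta_k)|=O(\sqrt{\delta_k})$ along a subsequence. Projection onto $Q\cap\{\ell=0\}$ moves $\beta_k$ by $O(\sqrt{\delta_k})$. The induction hypothesis, with errors $C\sqrt{\delta_k}$, then gives the result.

We may therefore assume that $|\ell(\beta_k)|/\sqrt{\delta_k}\to\infty$ for every such $\ell$. In particular, every tail of $\{\beta_k\}$ has affine hull $\operatorname{aff}Q$. Moreover, the following holds for every affine $\ell$:

(∗) If $\ell(\beta_k)\le C\sqrt{\delta_k}$ for large $k$, then $\ell(\beta_k)\le0$ for large $k$. The inequality is strict unless $\ell$ is constant on $Q$.

Take a basis $\{\eta_i\}$ of the linear space parallel to $\operatorname{aff}Q$, and put $\nu(y)=\sum_i|\eta_i(y)|$. All members of $Q$ agree at $y$ exactly when $\nu(y)=0$.

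*Step 1: there are $\gamma\in Q$ and $c>0$ with $\gamma+c\nu\le\varphi$ on $K$.*

Fix $j$. By Lemma 3.1, $Z=\{z\in K_j:\varphi_j(z)=\bar\beta(z)\}$ is a finite union of polytopes. Put $Z_0=Z\cap\{\nu=0\}$. Apply (∗) to $\ell(\beta)=\beta(z)-\bar\beta(z)$ at each vertex $z$ of these polytopes. Since $\nu$ is convex, a point of $Z\setminus Z_0$ puts positive weight on a vertex where $\nu>0$. Hence, for large $k$,
$$\beta_k<\bar\beta\quad\text{on }Z\setminus Z_0. \tag{9}$$

For $z\in Z_0$, let $T_z\in\mathcal A$ be the first-order Taylor polynomial of $\varphi_j$ at $z$. Then $T_z(z)=\beta_k(z)$. Let $w$ be a vertex of $K_j$. Evaluating $\beta_k\le\varphi_j+\delta_k$ at $z+\sqrt{\delta_k}(w-z)$ gives
$$\beta_k(w)\le T_z(w)+C\sqrt{\delta_k},$$
uniformly in $z$. If $Z_0\neq\emptyset$, apply (∗) to $\ell(\beta)=\beta(w)-\min_{z\in Z_0}T_z(w)$ for each vertex $w$. For large $k$, we obtain
$$\beta_k\le T_z\quad\text{on }K_j,\text{ for all }z\in Z_0. \tag{10}$$

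Fix $k$ so large that (9) and (10) hold for every $j$. We compare $\beta_k-\bar\beta$ with $\varphi_j-\bar\beta$ locally on $K_j$:

- Near $z\in Z_0$, Lemma 2.3 gives $\beta_k-\bar\beta\le T_z-\bar\beta\le2(\varphi_j-\bar\beta)$.
- Near a point of $Z\setminus Z_0$, we have $\beta_k-\bar\beta<0$.
- Near any other point, $\varphi_j-\bar\beta$ is bounded away from zero.

By compactness, $\bar\beta+t(\beta_k-\bar\beta)\in Q\cap E$ for some $t>0$. This is true for every large $k$, so $\operatorname{aff}(Q\cap E)=\operatorname{aff}Q$. Take $\gamma\in\operatorname{ri}(Q\cap E)$. For small $c>0$, all functions $\gamma+c\sum_i\pm\eta_i$ belong to $E$, which proves Step 1.

*Step 2: $\beta_k\le\varphi+C\sqrt{\delta_k}\,\nu$ on $K$ for large $k$.*

Subdivide $K_j$ into polytopes on which $\nu$ is affine. Write $y\in K_j$ as a convex combination of the vertices of one of them, and let $\lambda$ be the total weight of the vertices where $\nu>0$. Then $\lambda\le C\nu(y)$, so it suffices to prove $\beta_k(y)-\varphi_j(y)\le C\lambda\sqrt{\delta_k}$.

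This is clear if $\lambda=0$ or $\lambda\ge\sqrt{\delta_k}$. Otherwise, $y=z+\lambda(w-z)$ with $z,w\in K_j$ and $\nu(z)=0$. The function
$$g(t)=(\varphi_j-\beta_k)(z+t(w-z))$$
satisfies $g(0)\ge0$, $g(\sqrt{\delta_k})\ge-\delta_k$, and $|g''|\le C$ on $[0,1]$. Linear interpolation on $[0,\sqrt{\delta_k}]$ gives $g(\lambda)\ge-C\lambda\sqrt{\delta_k}$, which proves Step 2.

By the two steps, $(1-t_k)\beta_k+t_k\gamma\in Q\cap E$ for $t_k=C\sqrt{\delta_k}/c$ and large $k$. This point lies within $O(\sqrt{\delta_k})$ of $\beta_k$. □

**Theorem 3.7.** *Let $\varphi$ be piecewise cubic on $K$, and let $Q\subset\mathcal A$ be a polyhedron of dimension at most $m$. There are $\varepsilon,C>0$ with the following property. If $\beta\in Q$, $0\le\delta\le\varepsilon$ and*
$$\beta(y)\le\varphi(y)+\delta(1+\|y\|)\qquad(y\in K), \tag{11}$$
*then $Q\cap E\ne\emptyset$ and $\operatorname{dist}(\beta,Q\cap E)\le C\delta^{2^{-m}}$.*

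**Proof.** Let $\beta_k\in Q$ satisfy (11) with $0<\delta_k\to0$. It suffices to find a subsequence along which the distance is $O(\delta_k^{2^{-m}})$.

*Step 1: existence of minimizers.*

Each pair $(\varphi_j,K_j)$ satisfies (6). With $\sigma_j$ the corresponding slope function, (11) gives
$$\langle\nabla\beta_k,d\rangle\le\sigma_j(d)+\delta_k\|d\|\qquad(d\in K_j^\infty).$$
By Lemmas 3.4(b) and 2.2, the set of $\gamma\in Q$ for which $\varphi-\gamma$ is bounded below is a nonempty polyhedron at distance $O(\delta_k)$ from $\beta_k$. Replace $Q$ by this polyhedron, $\beta_k$ by its projection, and $\delta_k$ by a constant multiple.

By Theorem 3.2, $\varphi_j-\gamma$ now attains its minimum on $K_j$ for every $\gamma\in Q$. Choose a minimizer $y_j(\gamma)$ of least norm. Passing to a subsequence, take an expansion in $\mathcal A$:
$$\beta_k=\bar\beta+h_k+o(1),\qquad h_k=\sum_{i=1}^It_i^k\eta_i,\qquad H=\operatorname{span}\{\eta_1,\dots,\eta_I\}.$$

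*Step 2: one element of $H$ controls all distant minimizers.*

We claim that there are $\theta\in H$ and $R>0$ such that, for large $k$, all $j$, and all $\gamma\in Q$ with $\|\gamma-\beta_k\|\le1$, the point $y=y_j(\gamma)$ satisfies
$$\|y\|\le R\qquad\text{or}\qquad\theta(y)\ge1+\|y\|. \tag{12}$$

Let $\Delta$ be the set of limits of $y/\|y\|$ along sequences of such points with $k\to\infty$ and $\|y\|\to\infty$. It is compact, by a diagonal argument. Let $d\in\Delta$ arise from a sequence $y_j(\gamma_l)$, where we may take $j$ fixed.

If $\langle\nabla\beta_k,d\rangle$ were bounded above, then $\sigma=\sup_l\langle\nabla\gamma_l,d\rangle$ would be finite, and $\sigma\le\sigma_j(d)$ by Lemma 3.4(b). By Lemma 3.4(a), $y_j(\gamma_l)-d$ would then be a minimizer of smaller norm for large $l$, which is impossible. Lemma 2.4(a) therefore shows that the vector
$$\big(\langle\nabla\eta_1,d\rangle,\dots,\langle\nabla\eta_I,d\rangle\big)$$
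is nonzero and that its first nonzero entry is positive.

This property is preserved by convex combinations. Thus the compact convex hull of these vectors, for $d\in\Delta$, does not contain zero. Separation gives $\theta\in H$ with $\langle\nabla\theta,d\rangle\ge2$ on $\Delta$; if $\Delta$ is empty, take $\theta=0$. If the claim failed for every $R$, we would obtain $d\in\Delta$ with $\langle\nabla\theta,d\rangle\le1$. This proves the claim.

*Step 3: the correction.*

Describe $Q$ by finitely many inequalities inside $\operatorname{aff}Q$. By Lemma 2.4(a), $\operatorname{aff}Q$ is invariant under $H$, and each inequality either is invariant under $H$ or has slack tending to infinity along $\beta_k$. Let $Q^0\subset\operatorname{aff}Q$ be defined by the invariant inequalities. Put
$$K^0=\{y\in K:\|y\|_\infty\le R,\ \eta(y)=0\text{ for all }\eta\in H\}.$$

The sequence $\beta_k-h_k$ lies in $Q^0$, converges, and agrees with $\beta_k$ on $K^0$. Apply Lemma 3.6 to it, with $Q^0$ and the restriction of $\varphi$ to $K^0$. Along a subsequence, we obtain $\xi_k\in\mathcal A$ with
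$$\|\xi_k\|=O(\delta_k^{2^{-m}}),\qquad\beta_k+\xi_k\in Q^0,\qquad\beta_k+\xi_k\le\varphi\ \text{ on }K^0.$$
If $K^0$ is empty, take $\xi_k=0$. Define
$$\gamma_k=\beta_k+\xi_k-(\delta_k+\|\xi_k\|)\,\theta.$$
Then $\|\gamma_k-\beta_k\|=O(\delta_k^{2^{-m}})$ and $\gamma_k\le\varphi$ on $K^0$. Also $\gamma_k\in Q$ for large $k$.

*Step 4: $\gamma_k\in E$ for large $k$.*

Otherwise, along a subsequence and for a fixed $j$, the points $y^k=y_j(\gamma_k)$ satisfy
$$\varphi_j(y^k)<\gamma_k(y^k). \tag{13}$$
By (11) and the definition of $\gamma_k$, this rules out the second alternative in (12). So $\|y^k\|\le R$. We may assume that all $y^k$ lie in the relative interior of one face $G$ of $K_j$.

Since $y^k$ is a minimizer, $\nabla\gamma_k$ and $\nabla\varphi_j(y^k)$ have the same component parallel to $G$, and this component is bounded. The values $\gamma_k(y^k)$ are bounded as well, by (11) and (13). Therefore $\gamma_k(y)$, and hence $\beta_k(y)$, is bounded for each $y\in G$.

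Apply Lemma 2.4(a) to the linear function $\beta\mapsto\beta(y)$. It shows that every $\eta\in H$ vanishes on $G$. Thus $y^k\in K^0$, which contradicts (13). □

## 4 EXISTENCE AND ERROR BOUNDS FOR EQUILIBRIUM PROBLEMS

Here $F$ is called *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$. We begin with an analogue of the known decomposition of a convex polynomial into a linear part and a coercive part (see [4] and [16, Lemma 2.5]).

**Lemma 4.1.** *Every monotone polynomial map has the form*
$$F(x)=Bx+b+F_0(\Pi x),$$
*where $B^T=-B$, $\Pi$ is the orthogonal projection onto a subspace $W$, and $F_0:W\to W$ is a polynomial map such that*
$$\frac{\langle F_0(w),w-w_0\rangle}{\|w\|}\to+\infty\qquad(w\in W,\ \|w\|\to\infty), \tag{14}$$
*uniformly for $w_0$ in bounded subsets of $W$.*

**Proof.** Consider the subspace
$$N=\{d:\ DF(y)d=-DF(y)^Td=DF(0)d\ \text{ for all }y\}.$$
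We claim that $d\in N$ whenever $t\mapsto\langle F(x+td),d\rangle$ is constant for some $x$. In that case monotonicity gives, for all $y$ and $t$,
$$\langle F(x+td),y-x\rangle\le\langle F(y),y-x\rangle-t\langle F(y)-F(x),d\rangle.$$
Let $y-x$ run through the vectors of a basis and their negatives. It follows that $F(x+td)$ grows at most linearly, so $F(x+td)=F(x)+tg$ with $g=DF(x)d$. Comparing the coefficients of $t$ gives
$$\langle F(y)-F(x),d\rangle=-\langle g,y-x\rangle\qquad\text{for all }y.$$
Hence $DF(y)^Td=-g$ for all $y$, and the choice $y=x+d$ gives $\langle g,d\rangle=0$. Thus $\langle F(\cdot),d\rangle$ is constant on every line parallel to $d$. Repeating the argument at any point $y$ gives $DF(y)d=-DF(y)^Td=g$. This proves the claim.

Let $B$ be the skew-symmetric part of $DF(0)$, and put $b=F(0)$ and $W=N^\perp$. Both $DF(y)-B$ and its transpose vanish on $N$, which gives the decomposition.

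For $w_0\in W$ and a unit vector $d\in W$, the polynomial $t\mapsto\langle F_0(w_0+td),d\rangle$ is nondecreasing, and it is nonconstant by the claim. So it tends to $+\infty$. Monotonicity in $t$ and continuity make the divergence uniform on compact sets of pairs $(w_0,d)$. This gives (14). □

For the bifunction (1), the decomposition yields
$$-f(x,y)=\varphi(x)+\langle By+b,x\rangle+\langle F_0(\Pi x),\Pi x-\Pi y\rangle-\varphi(y)-\langle b,y\rangle. \tag{15}$$

Let $S(F)$ denote the solution set of (2). We measure the accuracy of $x\in K$ by
$$\rho(x)=\sup_{y\in K}\frac{-f(x,y)}{1+\|y\|}.$$
This residual is nonnegative and vanishes exactly on $S(F)$. It never exceeds the usual gap $-\inf_yf(x,y)$, and it can be small where that gap is infinite.

**Theorem 4.2.** *Let $\varphi$ be piecewise cubic on $K$, and let $F$ be a polynomial map, monotone on $\mathbb R^n$. There are $\varepsilon,C,\alpha>0$ such that*
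$$x\in K,\ \rho(x)\le\varepsilon\quad\Longrightarrow\quad S(F)\ne\emptyset\ \text{ and }\ \operatorname{dist}(x,S(F))\le C\rho(x)^\alpha.$$
*In particular, EP has a solution if and only if $\sup_{x\in K}\inf_{y\in K}f(x,y)=0$.*

**Proof.** If $\inf_K\rho>0$, there is nothing to prove. Let $\{x^k\}\subset K$ be any sequence with $\rho(x^k)\to0$. We show that $\operatorname{dist}(x^k,S(F))\to0$ along a subsequence.

We may assume that $x^k\in K_j$ and $\varphi(x^k)=\varphi_j(x^k)$ for a fixed $j$. The affine functions
$$\beta_k(y)=\varphi(x^k)-\langle F(x^k),y-x^k\rangle$$
satisfy (11) with $\delta=\rho(x^k)$.

*Step 1: two bounded quantities.*

All $\beta_k$ belong to the polyhedron $\{\beta\in\mathcal A:-\nabla\beta\in BK_j+b+W\}$. By Theorem 3.7, it contains some $\gamma\le\varphi$. Write $-\nabla\gamma=B\hat x+b+\hat g$ with $\hat x\in K_j$ and $\hat g\in W$. Put $\psi=\varphi_j-\gamma$ and $w^k=\Pi x^k$.

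Since $-f(x^k,\hat x)\le C$, identity (15) gives
$$\psi(x^k)+\langle F_0(w^k),w^k-\Pi\hat x\rangle-\langle\hat g,w^k\rangle\le C.$$
As $\psi\ge0$ on $K_j$, (14) shows that $\{w^k\}$ is bounded. Then $\{\psi(x^k)\}$ is bounded too.

*Step 2: a polyhedron on which the problem is affine in $x$.*

Pass to a subsequence such that $\psi(x^k)$ converges and $\{x^k\}$ has the expansion (4). Put
$$z^k=\bar x+h^k,\qquad P=K_j\cap(\bar x+H).$$
By Lemma 2.4, $\Pi H=\{0\}$, and $z^k\in P$ for large $k$. By Lemma 3.5, $\psi$ is constant on $\bar x+H$, with value at most $\lim\psi(x^k)$. Hence $\varphi_j$ is affine there, and
$$\varphi_j(z^k)\le\varphi(x^k)+o(1). \tag{16}$$

The projection $\Pi$ is constant on $\bar x+H$, and
$$F(z)=Bz+b+F_0(\Pi z),\qquad\langle F(z),z\rangle=\langle b,z\rangle+\langle F_0(\Pi z),\Pi z\rangle.$$
Both expressions are therefore affine on $\bar x+H$. For each of them, the difference between its values at $z^k$ and at $x^k$ tends to zero. Consequently
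$$(\Lambda z)(y)=\varphi_j(z)-\langle F(z),y-z\rangle$$
defines an affine map $\Lambda:P\to\mathcal A$. Together with (16), this shows that $\Lambda z^k$ satisfies (11) with errors tending to zero.

*Step 3: exact solutions.*

Theorem 3.7, applied to $Q=\Lambda(P)$, gives $\gamma_k\in\Lambda(P)$ with $\gamma_k\le\varphi$ and $\|\gamma_k-\Lambda z^k\|\to0$. The lifting property gives $u^k\in P$ with $\Lambda u^k=\gamma_k$ and $\|u^k-z^k\|\to0$. Since $\varphi(u^k)\le\varphi_j(u^k)$,
$$f(u^k,y)\ge\varphi(y)-\gamma_k(y)\ge0\qquad(y\in K).$$
Thus $u^k\in S(F)$ and $\|u^k-x^k\|\to0$.

*Step 4: the Hölder estimate.*

The sequence was arbitrary. Hence
$$\omega(\delta)=\sup\{\operatorname{dist}(x,S(F)):x\in K,\ \rho(x)\le\delta\}$$
is finite for small $\delta$ and tends to zero as $\delta\downarrow0$. By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A semialgebraic function of one variable that tends to zero at $0$ is $O(\delta^\alpha)$ for some $\alpha>0$ [7, Chapter 2]. This finishes the proof. □

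The weak residual $\rho$ also gives a Hölder counterpart of Robinson's stability theorem [23].

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, there are $\varepsilon,C,\alpha>0$ such that*
$$\|a\|\le\varepsilon,\ x\in S(F+a)\quad\Longrightarrow\quad S(F)\neq\emptyset\ \text{ and }\ \operatorname{dist}(x,S(F))\le C\|a\|^\alpha.$$
*Moreover, the set $\{a\in\mathbb R^n:S(F+a)\ne\emptyset\}$ is closed.*

**Proof.** Let $0\ne a^k\to0$ and $x^k\in S(F+a^k)\cap K_j$, with $j$ fixed. By Theorem 4.2, it suffices to show that $\rho(x^k)=O(\|a^k\|)$.

By Lemma 3.4(b), the concave function $s\mapsto\inf_K(\varphi+\langle s,\cdot\rangle)$ is finite exactly on a polyhedron $D$. It is bounded below on bounded subsets of $D$, since each of them lies in a polytope contained in $D$. The polyhedron
$$\Omega=\{(x,g,a)\in K_j\times W\times\mathbb R^n:\ Bx+b+g+a\in D\}$$
contains $(x^k,F_0(\Pi x^k),a^k)$. Its projection onto the last factor is a polyhedron containing all $a^k$. Therefore this projection contains $0$, and it contains $\hat a^k=c\,a^k/\|a^k\|$ for some fixed $c>0$.

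The lifting property gives bounded points $(\hat x^k,\hat g^k,\hat a^k)\in\Omega$. Hence
$$\varphi(x^k)+\langle B\hat x^k+b+\hat g^k+\hat a^k,x^k\rangle\ge-C.$$
On the other hand, $f(x^k,\hat x^k)+\langle a^k,\hat x^k-x^k\rangle\ge0$. With (14) and (15), this gives
$$\varphi(x^k)+\langle B\hat x^k+b+\hat g^k+a^k,x^k\rangle\le C.$$
Subtracting, we get $\langle a^k,x^k\rangle\ge-C\|a^k\|$ for large $k$. Thus, for all $y\in K$,
$$f(x^k,y)\ge\langle a^k,x^k-y\rangle\ge-C\|a^k\|(1+\|y\|),$$
as required. Closedness follows by applying the first assertion to each translate of $F$. □

For affine maps, monotonicity is exactly the right assumption.

**Theorem 4.4.** *Let $n\ge2$ and $F(x)=Mx+b$. The following statements are equivalent.*

(a) *$F$ is monotone.*

(b) *For every cubic $\varphi$ and every nonempty polyhedron $K$, the equality $\sup_{x\in K}\inf_{y\in K}f(x,y)=0$ implies that EP has a solution.*

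**Proof.** Theorem 4.2 shows that (a) implies (b). Suppose that (a) fails, and choose $d$ with $\langle Md,d\rangle=-1$. Choose $d'\ne0$ with $\langle Md,d'\rangle=0$, and select its sign so that $\mu=\langle Md',d\rangle\ge0$. The vectors $d,d'$ are linearly independent. Put $\kappa=\langle Md',d'\rangle$ and
$$K=\{td+wd':t\in\mathbb R,\ 0\le w\le1\}.$$
Take a cubic $\varphi$ such that
$$\varphi(x)=\tfrac12t^2+tw^2-2w-\langle b,x\rangle\qquad\text{for }x=td+wd'.$$
For $y=(t+\tau)d+w'd'$, we have
$$f(x,y)=\tfrac12\tau^2+(t+\tau)w'^2-tw^2-2(w'-w)+\mu w\tau+\kappa w(w'-w).$$

If $x$ is a solution, taking $w'=w$ and small $\tau$ of either sign gives $w^2+\mu w=0$, so $w=0$. But then $\tau=0$ and a small $w'>0$ give $f(x,y)<0$. Hence there is no solution.

On the other hand, for $w=0$ and $t\ge1$,
$$f(x,y)\ge tw'^2-\tfrac12w'^4-2w'\ge\big(t-\tfrac12\big)w'^2-2w'\ge-\frac1{t-1/2}.$$
Thus $\sup_x\inf_yf(x,y)=0$, and (b) fails. □

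We end with the Saddle Point Problem. If the game has value $v$, we call $x\in U$ *$\delta$-optimal* when $\sup_{y\in V}L(x,y)\le v+\delta$, and *optimal* when this holds with $\delta=0$.

**Theorem 4.5.** *Let $p$ and $q$ be piecewise cubic on $U$ and $V$, and let $L$ be given by (3).*

(a) *$L$ has a saddle point if and only if*
$$\inf_{x\in U}\sup_{y\in V}L(x,y)=\sup_{y\in V}\inf_{x\in U}L(x,y)=v\in\mathbb R. \tag{17}$$

(b) *Assume (17). Let $r=\operatorname{rank}A\ge1$, and let the pieces of $p$ have degree at most $e\in\{2,3\}$. There are $\varepsilon,C>0$ such that, for $0\le\delta\le\varepsilon$, every $\delta$-optimal $x$ lies within*
$$C\,\delta^{1/(e\,2^{r-1})}$$
*of an optimal point. The symmetric statement holds for the second player.*

(c) *For every $r\ge1$ and $e\in\{2,3\}$, the exponent in (b) cannot be increased, even if $U,V$ are boxes, $p$ is a polynomial and $q$ is a quadratic polynomial.*

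**Proof.** (a) Necessity is clear. For sufficiency, take $K=U\times V$, $\varphi(x,y)=p(x)+q(y)$ and $F(x,y)=(A^Ty,-Ax)$. Then $\varphi$ is piecewise cubic, $F$ is monotone, and
$$f\big((x,y),(x',y')\big)=L(x',y)-L(x,y').$$
The solutions of EP are the saddle points, and (17) gives $\sup\inf f=0$. Apply Theorem 4.2.

(b) Put $\alpha=1/(e\,2^{r-1})$ and fix a saddle point $(\bar x,\bar y)$. Define $\beta_s(y)=q(\bar y)+\langle s,y-\bar y\rangle$. The map $s\mapsto\beta_s$ is affine and injective, and
$$L(x,y)=L(x,\bar y)+\beta_{Ax}(y)-q(y). \tag{18}$$

Let $x$ be $\delta$-optimal, with $\delta$ small. Then $v\le L(x,\bar y)\le v+\delta$, and (18) gives $\beta_{Ax}\le q+\delta$. Apply Lemma 3.1 and Theorem 3.2 to the pieces of the nonnegative function $L(\cdot,\bar y)-v$. We obtain a polyhedron $P\subset U$, from a fixed finite family, on which $L(\cdot,\bar y)=v$. We also obtain $x'\in P$ with $\|x-x'\|\le C\delta^{1/e}$.

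We claim that there is $s^*\in AP$ with
$$\beta_{s^*}\le q,\qquad\|s^*-Ax\|\le C\delta^\alpha.$$

If $Ax\in AP$, apply Theorem 3.7 to $\{\beta_s:s\in AP\}$. This polyhedron has dimension at most $r$, and $2^{-r}\ge\alpha$.

If $Ax\notin AP$, let $s$ be the projection of $Ax$ onto $AP$. It is not an interior point of $AP$ relative to the range of $A$, so it lies in a face of dimension at most $r-1$. Moreover, $\|s-Ax\|\le C\delta^{1/e}$, and hence
$$\beta_s(y)\le q(y)+C\delta^{1/e}(1+\|y\|)\qquad(y\in V).$$
Theorem 3.7, applied to that face, proves the claim. Only finitely many polyhedra and faces occur, so the constants are uniform.

The lifting property now gives $x^*\in P$ with $Ax^*=s^*$ and $\|x^*-x'\|\le C\delta^\alpha$. By (18), $x^*$ is optimal, and $\|x-x^*\|\le C\delta^\alpha$.

(c) We encode in a game the chain of quadratic inequalities familiar from [26, 27]. Let $U=[0,1]^r$ and $V=[0,1]^{2r-1}$. For $y=(\lambda_1,\dots,\lambda_r,\mu_1,\dots,\mu_{r-1})$, put
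$$L(x,y)=x_1^e-\lambda_rx_r+\sum_{i=1}^{r-1}\big[2\mu_ix_{i+1}-\lambda_ix_i-\mu_i^2-2\mu_i(1-\lambda_i)\big].$$
The coupling matrix has rank $r$. The $i$-th bracket is affine in $\lambda_i$. Its maximum over $\mu_i$ is $0$ at $\lambda_i=0$, and $x_{i+1}^2-x_i$ at $\lambda_i=1$. Therefore
$$\sup_{y\in V}L(x,y)=x_1^e+\sum_{i=1}^{r-1}(x_{i+1}^2-x_i)_+.$$
Since $L(x,0)=x_1^e\ge0$, the value is $0$, and $x=0$ is the only optimal point. For $0<t\le1$, the point with coordinates $x_i=t^{2^{r-i}}$ is $t^{e2^{r-1}}$-optimal and has norm at least $t$. □

**Remark 4.6.** The following examples mark the limits of these results.

1. *Quartic costs.* The classical polynomial $x_1^2+(1-x_1x_2)^2$ does not attain its infimum on $\mathbb R^2$. So Theorems 4.2 and 4.5(a) fail in degree four.

2. *Nonlinear coupling.* The convex-concave cubic $L(x,y)=x+yx^2$ on $\mathbb R\times\mathbb R_+$ has value $0$. It has no saddle point, because $\inf_xL(x,y)<0$ for every $y\ge0$.

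3. *Monotonicity only on $K$.* The map $F(x,y)=(1+2xy,-x^2)$ is monotone on $K=\mathbb R\times\mathbb R_+$. For $\varphi=0$, we have $\rho(-1/(2t),t)\le1/(4t^2)$ for $t>0$, but there is no solution. This is a variant of Megiddo's example [22].

4. *Quadratic games that are not zero-sum.* Let one player choose $x\in\mathbb R^2$ at cost $x_2^2-y_0x_1$. Let the other choose $y$ with $0\le y_0\le1$ and $0\le y_2\le y_1$, at cost
$$\tfrac12y_1^2-x_1y_1+x_2y_2+y_0(y_1-y_2-1).$$
At $x=(t,2/t)$ and $y=(0,t,0)$, with $t\ge2$, the first player can gain only $4/t^2$ and the second cannot gain. An exact pure equilibrium would require $y_0=x_2=0$. The second player would then gain $1$ by moving to $(1,y_1,y_1)$, so no such equilibrium exists.
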